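\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dto}{\xrightarrow{d}}
\renewcommand{\hat}{\widehat}

\begin{document}
\title{Extremal Quantiles under Two-Way Clustering:\\ A Proof by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Chiang, Kato, and Sasaki (2024) that intermediate-order sample quantiles are asymptotically Gaussian under two-way clustering, degenerate cases included.
Chebyshev's inequality reduces the quantile to the number of observations in the tail.
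A Poisson approximation then reduces this count to a single sum of independent variables.
Three of the original conditions are not needed.
Two others are taken in the sense in which the original proof uses them, and examples show that the theorem can fail if they are read otherwise.
The argument also yields a necessary and sufficient condition for the Gaussian limit.
\end{abstract}

\section{Introduction}

Tail quantiles are the usual measure of downside risk, and the data from which they are estimated often form an array, such as countries by quarters or firms by markets. Observations that share a row or a column are then dependent. Since \citet{CGM}, it has been standard to allow for both kinds of dependence at once.

Intermediate-order quantiles are well understood for stationary sequences \citep{WRL} and in regression models \citep{Chernozhukov}. Arrays raise a new difficulty. The interaction between row and column effects can give a non-Gaussian limit to a sample mean \citep{Menzel}, and also to a quantile of fixed order \citep{HounyoLin}. The main theorem of \citet[Theorem~2.1]{CKS}, henceforth CKS, says that this difficulty disappears in the tail.

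The proof in CKS is the only one known to us. It splits the check-function objective by Knight's identity and decomposes each of the two resulting parts into four projections. For the linear part, it proves three central limit theorems, one of them conditional, and joins them by a theorem of \citet{ChenRao}. For the integral part, it expands conditional densities and bounds four variances. A convexity lemma then passes from the objective to its minimizer.

We work instead with the number of observations below a threshold. A variance bound shows that the quantile and the count have the same limit law, up to sign and scale. Given the row and column effects, the count is a sum of independent rare indicators, so its characteristic function is nearly that of a Poisson variable. Expanding the exponent leaves one ordinary application of Lyapunov's theorem. There is no limiting objective, no conditional central limit theorem, and no separate treatment of degenerate cases.

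One qualification should be stated at the outset. CKS print their Lyapunov condition with raw moments but apply it to centered variables. With raw moments the theorem is false, as we show by example. We prove it with the centered condition that their proof uses, and we determine exactly when the conclusion holds without that condition.

The tools are classical. Inverting a count goes back at least to \citet{Smirnov}, and \citet{WRL} treat dependent intermediate order statistics in this way. Controlling the increment of the count by its variance alone is the idea of \citet{Ghosh}. Poisson approximation with unequal success probabilities is studied by \citet{LeCam}, and our expansion is of the kind used for random sums and mixed Poisson laws \citep{Robbins,Grandell}. We keep one projection in the manner of \citet{Hoeffding}. The insight that rarity makes the interaction negligible belongs to CKS and to earlier work on sparse networks \citep{BCL,Graham}; see also \citet{CCCB}. What we add is the combination of these tools into a short proof, together with the results of Section~\ref{sec:extension}.

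Section~\ref{sec:main} states the theorem, and Appendix~\ref{app:main} proves it. Section~\ref{sec:extension} and Appendix~\ref{app:extension} examine other readings of the assumptions and are not needed for that proof. Section~\ref{sec:summary} summarizes.

\section{Extremal Quantiles}\label{sec:main}

\subsection{The Setup and Estimation}

Let $Y_{it}=f(\alpha_i,\gamma_t,\varepsilon_{it})$ for $i\le N$ and $t\le T$, where $f$ is Borel and $(\alpha_i)$, $(\gamma_t)$, $(\varepsilon_{it})$ are three independent i.i.d.\ families.\footnote{Identical distribution within each family is implicit in the projections of Section~2 of CKS and explicit in their Section~3.} Let $Y$ have the common law of the $Y_{it}$, with distribution function $F_Y$ and quantile function $\beta(u)=\inf\{y:F_Y(y)>u\}$. The estimator $\hat\beta(\tau)$ is any measurable minimizer of
\begin{equation}\label{eq:objective}
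b\mapsto\sum_{i,t}\rho_\tau(Y_{it}-b),\qquad \rho_\tau(y)=y(\tau-\one\{y<0\}).
\end{equation}
Limits are taken along a sequence on which $N,T\to\infty$, $\tau\to0$, and $k\equiv NT\tau\to\infty$. For a fixed $m>1$, the statistic of CKS is
\[
\hat Z_{NT}=\frac{\sqrt k}{\sigma_{NT}}\cdot\frac{\hat\beta(\tau)-\beta(\tau)}{\beta(m\tau)-\beta(\tau)},
\qquad
\sigma_{NT}^2=\frac1k\Var\Big(\sum_{i,t}\one\{Y_{it}<\beta(\tau)\}\Big).
\]

\subsection{Asymptotic Theory for the Extremal Quantiles}

Define the tail counts $S(u)=\sum_{i,t}\one\{Y_{it}\le\beta(u)\}$, and put $S=S(\tau)$ and $s^2=\Var(S)$. The convex function \eqref{eq:objective} has right derivative $S(u)-k$ at $b=\beta(u)$. Hence, whichever minimizer is chosen,
\begin{equation}\label{eq:inversion}
\{S(u)>k\}\subset\{\hat\beta(\tau)\le\beta(u)\}\subset\{S(u)\ge k\}.
\end{equation}

All variances will come from one formula. Two cells in the same row are i.i.d.\ given $\alpha_i$, two in the same column are i.i.d.\ given $\gamma_t$, and any other two are independent. Adding up covariances gives, for bounded $h_{it}=h(\alpha_i,\gamma_t,\varepsilon_{it})$,
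\begin{equation}\label{eq:variance}
\Var\Big(\sum_{i,t}h_{it}\Big)=NT\Big\{\Var(h_{11})+(T-1)\Var\big(E[h_{11}\mid\alpha_1]\big)+(N-1)\Var\big(E[h_{11}\mid\gamma_1]\big)\Big\}.
\end{equation}

To state the assumptions, let $p_{i\cdot}$, $p_{\cdot t}$, and $p_{it}$ be the conditional probabilities of $\{Y_{it}<\beta(\tau)\}$ given $\alpha_i$, given $\gamma_t$, and given both. Write $f_Y$ for marginal and conditional densities in the lower tail, and $\|\cdot\|_q$ for the $L^q$ norm.

\begin{assumption}\label{a:regular}
The derivative $\beta'$ exists near $0$ and is regularly varying at $0$ with exponent $-\xi-1$.
\end{assumption}

\begin{assumption}\label{a:second}
(i) $E[p_{i\cdot}^2]=o(\tau^2N)$; (ii) $E[p_{\cdot t}^2]=o(\tau^2T)$; and (iii) $E[p_{it}^2]=o(\tau)$.
\end{assumption}

\begin{assumption}\label{a:density}
As $y$ decreases to the lower endpoint of the support, $\|f_Y(y\mid\alpha_i)\|_2=O(f_Y(y))$ and $\|f_Y(y\mid\gamma_t)\|_2=O(f_Y(y))$.
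\end{assumption}

\begin{assumption}\label{a:lyapunov}
$E|p_{i\cdot}-\tau|^3\le o(\sqrt N)\Var(p_{i\cdot})^{3/2}$ and $E|p_{\cdot t}-\tau|^3\le o(\sqrt T)\Var(p_{\cdot t})^{3/2}$.
\end{assumption}

The numbering matches that of CKS. Their conditions 2.1(ii), 2.3(iii), and 2.4(iii) have been dropped. These concern regular variation of the conditional densities, the density given both effects, and the growth of $NTp_{it}$.

CKS write Assumption~\ref{a:density} as $f_Y(y\mid\alpha_i)=O(f_Y(y))$ and take second moments of the resulting bound in their Lemma~A.2. Our version holds whenever the implied constant is nonrandom, or merely square integrable, on a fixed neighborhood of the endpoint. Assumption~\ref{a:lyapunov} is the Lyapunov condition as applied in their Lemma~A.1, written so that either variance may be zero. Section~\ref{sec:extension} returns to both points.

By Assumption~\ref{a:regular}, $\beta$ is strictly increasing near $0$. Since $Y$ has the law of $\beta(U)$ for a uniform $U$, it follows that $P(Y<\beta(u))=P(Y\le\beta(u))=u$ for small $u$. Thus $E[S(u)]=NTu$ and $s=\sqrt k\,\sigma_{NT}$. The rows and columns contribute to $S$ the sum of independent centered variables
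\[
L=\sum_{i=1}^N\ell_i+\sum_{t=1}^T\ell'_t,\qquad \ell_i=T(p_{i\cdot}-\tau),\quad \ell'_t=N(p_{\cdot t}-\tau),
\]
and \eqref{eq:variance} gives
\begin{equation}\label{eq:s}
s^2=(1-\tau)k+\Big(1-\frac1T\Big)N\Var(\ell_1)+\Big(1-\frac1N\Big)T\Var(\ell'_1)\sim k+\Var(L).
\end{equation}
In particular, $s\to\infty$, $k=O(s^2)$, and $\|L\|_2=O(s)$.

Let $\zeta\sim\mathcal N(0,k)$ be independent of $L$, and let $\kappa=\int_1^m v^{-\xi-1}\,dv$. Lemmas~\ref{lem:quantile} and~\ref{lem:count} show that if one of
\[
-\kappa\hat Z_{NT},\qquad \frac{S-k}{s},\qquad \frac{L+\zeta}{s}
\]
has a continuous limit law, then so do the other two, and the limits agree. The last is a sum of independent variables, which leads to the theorem.

\begin{theorem}[Chiang, Kato, and Sasaki]\label{thm:main}
Under Assumptions~\ref{a:regular}--\ref{a:lyapunov},
\begin{equation}\label{eq:limit}
\hat Z_{NT}\dto\mathcal N\Big(0,\frac{\xi^2}{(m^{-\xi}-1)^2}\Big).
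\end{equation}
The limiting variance equals $\kappa^{-2}$, and is read as $(\log m)^{-2}$ when $\xi=0$.
\end{theorem}

The proof is short because a Poisson law has only one parameter. Given the row and column effects, $S$ is nearly Poisson with mean $\sum_{i,t}p_{it}$, so all the dependence enters through this one number. The Poisson noise has variance about $k$ in every regime and is represented by $\zeta$. The row--column interaction adds only $o(k)$ to the variance, and so it is invisible even when $L=0$.

\section{Extension to Other Readings of the Assumptions}\label{sec:extension}

\subsection{The Moment Condition}

As printed, Assumption~2.4 of CKS asks that
\begin{equation}\label{eq:raw}
\frac{E[p_{i\cdot}^3]}{E[p_{i\cdot}^2]^{3/2}}=o(\sqrt N),\qquad
\frac{E[p_{\cdot t}^3]}{E[p_{\cdot t}^2]^{3/2}}=o(\sqrt T),\qquad
NTp_{it}\to\infty.
\end{equation}
Neither of our lemmas involves third moments, so we can say exactly what is needed.

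\begin{proposition}\label{prop:iff}
Under Assumptions~\ref{a:regular}--\ref{a:density}, the convergence \eqref{eq:limit} holds if and only if
\begin{equation}\label{eq:lindeberg}
NE\big[\ell_1^2\one\{|\ell_1|>\epsilon s\}\big]+TE\big[(\ell_1')^2\one\{|\ell'_1|>\epsilon s\}\big]=o(s^2)\quad\text{for every }\epsilon>0.
\end{equation}
Each of the following is sufficient for \eqref{eq:lindeberg}:
\begin{enumerate}
\item[(a)] condition \eqref{eq:raw} holds and $\tau(N+T)=O(\sigma_{NT}^2)$;
\item[(b)] both conditional densities are at most $Cf_Y(y)$ on a fixed neighborhood of the lower endpoint, with $C$ nonrandom, and $\tau(N/T+T/N)\to0$.
\end{enumerate}
\end{proposition}

Case (a) shows that the printed condition suffices when $\Var(p_{i\cdot})$ and $\Var(p_{\cdot t})$ are at least of order $\tau^2$. Case (b) needs no moment condition, and its rate restriction holds whenever $N$ and $T$ are comparable.

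\subsection{The Density Condition}

One could also read the density condition of CKS separately for each value of the latent variables, with no integrability. If the Lyapunov condition is meant for all sequences of levels, or just for those close to $\tau$, then the reading of the density condition is immaterial.

\begin{proposition}\label{prop:nodensity}
Suppose that Assumptions~\ref{a:regular} and~\ref{a:second} hold, and that Assumption~\ref{a:lyapunov} holds at every sequence of levels $u\sim\tau$ in place of $\tau$. Then \eqref{eq:limit} holds without Assumption~\ref{a:density}.
\end{proposition}

\subsection{Two Counterexamples}

Under the remaining readings, the theorem is false in general.

\begin{proposition}\label{prop:counter}
The convergence \eqref{eq:limit} can fail under Assumptions~2.1--2.4 of CKS in each of the following situations.
\begin{enumerate}
\item[(a)] The moment condition is \eqref{eq:raw}, the density bounds have a nonrandom constant, and all conditions hold along every admissible sequence $(N,T,\tau)$.
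\item[(b)] Both \eqref{eq:raw} and Assumption~\ref{a:lyapunov} hold along the given sequence, and the density bounds hold separately for each value of the latent variables.
\end{enumerate}
\end{proposition}

The first example has $\tau T/N=1$, so the rate restriction in Proposition~\ref{prop:iff}(b) cannot be relaxed to boundedness.

\section{Summary}\label{sec:summary}

The Gaussian limit found by CKS follows from two facts about the tail count. Its increment over a short interval is nearly deterministic, and it is nearly Poisson given the row and column effects. These facts reduce the problem to the classical central limit theorem, which also supplies the exact condition for the Gaussian limit. We have not treated the variance estimators or the regression extension in CKS.

\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Write $\zeta$ as a sum of $N$ independent $\mathcal N(0,k/N)$ variables. Then $L+\zeta$ is a sum of $2N+T$ independent centered variables, and its variance is asymptotic to $s^2$ by \eqref{eq:s}. By Assumption~\ref{a:lyapunov}, the third absolute moments of the summands add up to at most
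\[
o(1)\{N\Var(\ell_1)\}^{3/2}+o(1)\{T\Var(\ell'_1)\}^{3/2}+O(k^{3/2}/\sqrt N)=o(s^3).
\]
These are the hypotheses of Lyapunov's theorem \citep[Theorem~27.3]{Billingsley}, so $(L+\zeta)/s\dto\mathcal N(0,1)$. Lemma~\ref{lem:count} and L\'evy's continuity theorem give $(S-k)/s\dto\mathcal N(0,1)$. Lemma~\ref{lem:quantile} then gives $\kappa\hat Z_{NT}\dto\mathcal N(0,1)$.
\end{proof}

\subsection{Auxiliary Lemma: From the Quantile to the Count}

\begin{lemma}\label{lem:quantile}
Let Assumptions~\ref{a:regular}--\ref{a:density} hold, and let $V$ have a continuous distribution function. Then $\kappa\hat Z_{NT}\dto V$ if and only if $(k-S)/s\dto V$.
\end{lemma}

\begin{proof}
Let $M$ be the number of observations in an interval $B$ with $\pi=P(Y\in B)>0$. By \eqref{eq:variance},
\begin{equation}\label{eq:relative}
\frac{\Var(M)}{E[M]^2}\le\frac1{E[M]}+\frac{\|P(Y_{11}\in B\mid\alpha_1)\|_2^2}{N\pi^2}+\frac{\|P(Y_{11}\in B\mid\gamma_1)\|_2^2}{T\pi^2}.
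\end{equation}
Taking $B=(-\infty,\beta(\tau)]$ and using Assumption~\ref{a:second}(i)--(ii), we obtain $s/k\to0$.

Fix $x\in\mathbb R$ and set $u=\tau(1+xs/k)$, so that $u\sim\tau$. For $x\ne0$, let $B$ be the interval between $\beta(\tau)$ and $\beta(u)$. Then $M=|S(u)-S|$ has mean $|x|s\to\infty$. Integrating Assumption~\ref{a:density} over $B$ with Minkowski's inequality shows that both norms in \eqref{eq:relative} are $O(\pi)$. The right side of \eqref{eq:relative} therefore tends to zero, and Chebyshev's inequality gives
\begin{equation}\label{eq:increment}
S(u)=S+xs+o_p(s).
\end{equation}
This is trivially true for $x=0$ as well.

By the uniform convergence theorem for regularly varying functions \citep[Theorem~1.5.2]{BGT}, $\beta'(v\tau)/\beta'(\tau)\to v^{-\xi-1}$ uniformly in $v\in[1/2,m]$. Integrating in $v$ yields
\[
\beta(m\tau)-\beta(\tau)=\tau\beta'(\tau)\,(\kappa+o(1)),\qquad
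\beta(u)-\beta(\tau)=\tau\beta'(\tau)\,\frac sk\,(x+o(1)).
\]
Since $\sqrt k/\sigma_{NT}=k/s$, the event $\{\hat\beta(\tau)\le\beta(u)\}$ equals $\{\kappa\hat Z_{NT}\le x_{NT}\}$ for some nonrandom $x_{NT}\to x$. By \eqref{eq:inversion} and \eqref{eq:increment}, for every $\epsilon>0$,
\[
P\Big(\frac{k-S}{s}\le x-\epsilon\Big)-o(1)\le P\big(\kappa\hat Z_{NT}\le x_{NT}\big)\le P\Big(\frac{k-S}{s}\le x+\epsilon\Big)+o(1).
\]
As $x$ and $\epsilon$ are arbitrary and $V$ has no atoms, either convergence implies the other.
\end{proof}

\subsection{Auxiliary Lemma: From the Count to an Independent Sum}

\begin{lemma}\label{lem:count}
Let Assumptions~\ref{a:regular} and~\ref{a:second}(iii) hold, and write $\iota=\sqrt{-1}$. For every $v\in\mathbb R$,
\[
E\big[e^{\iota v(S-k)/s}\big]-E\big[e^{\iota v(L+\zeta)/s}\big]\to0.
\]
\end{lemma}

\begin{proof}
Put $\theta=v/s$, $w=e^{\iota\theta}-1$, and $\Lambda=\sum_{i,t}p_{it}$. Then $|w|\le|\theta|$ and $\operatorname{Re}w\le0$. On the half-plane $\operatorname{Re}z\le0$, the function $e^z$ is $1$-Lipschitz and satisfies $|e^z-1-z|\le|z|^2/2$.

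Given all row and column effects, the indicators in $S$ are independent with means $p_{it}$. Hence $E[e^{\iota\theta S}]=E\prod_{i,t}(1+p_{it}w)$. Both $1+p_{it}w$ and $e^{p_{it}w}$ have modulus at most one, so replacing the factors one at a time gives
\begin{equation}\label{eq:poisson}
\big|E[e^{\iota\theta S}]-E[e^{w\Lambda}]\big|\le\tfrac12\theta^2NT\,E[p_{11}^2]=o(k/s^2)=o(1).
\end{equation}

Next, $\Lambda=k+L+R$ with $R=\sum_{i,t}(p_{it}-p_{i\cdot}-p_{\cdot t}+\tau)$. Each summand of $R$ has mean zero given $\alpha_i$ and mean zero given $\gamma_t$, and its variance is $\Var(p_{it})-\Var(p_{i\cdot})-\Var(p_{\cdot t})$. Thus \eqref{eq:variance} gives $E[R^2]\le NT\,E[p_{11}^2]=o(s^2)$. Now
\[
w\Lambda-\big\{\iota\theta(k+L)-\tfrac12k\theta^2\big\}=wR+(w-\iota\theta)L+\big(w-\iota\theta+\tfrac12\theta^2\big)k,
\]
and both terms on the left have nonpositive real part. By the Lipschitz property and Taylor's bounds for $e^{\iota\theta}$,
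\begin{equation}\label{eq:expand}
\big|E[e^{w\Lambda}]-E\big[e^{\iota\theta(k+L)-k\theta^2/2}\big]\big|\le|\theta|\,\|R\|_2+\tfrac12\theta^2\|L\|_2+\tfrac16|\theta|^3k=o(1),
\end{equation}
where the last two terms are $O(1/s)$ by \eqref{eq:s}. Combine \eqref{eq:poisson} with \eqref{eq:expand}, multiply by $e^{-\iota\theta k}$, and use $e^{-k\theta^2/2}=E[e^{\iota\theta\zeta}]$.
\end{proof}

\section{Proofs of the Propositions in Section \ref{sec:extension}}\label{app:extension}

\subsection{Proof of Proposition \ref{prop:iff}}

\begin{proof}
By Lemmas~\ref{lem:quantile} and~\ref{lem:count}, \eqref{eq:limit} is equivalent to $(L+\zeta)/s\dto\mathcal N(0,1)$. Split $\zeta$ as in Appendix~\ref{app:main}. The summands of $(L+\zeta)/s$ are independent and centered, their total variance tends to one, and their largest variance is $O(1/N+1/T)$. For such arrays, convergence to $\mathcal N(0,1)$ is equivalent to Lindeberg's condition \citep[Theorem~5.12]{Kallenberg}. The Gaussian summands satisfy that condition, and what remains is \eqref{eq:lindeberg}.

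We check the sufficient conditions for rows, the columns being symmetric. In case (a), $E|p_{1\cdot}-\tau|^3\le E[p_{1\cdot}^3]+\tau^3\le2E[p_{1\cdot}^3]$, and $NT^2E[p_{1\cdot}^2]\le\Var(L)+kT\tau=O(s^2)$. Hence \eqref{eq:raw} gives $NE|\ell_1|^3=o(s^3)$, which suffices. In case (b), $|\ell_1|\le(C+1)T\tau$ and $(T\tau)^2=k\cdot\tau T/N=o(s^2)$, so the indicator in \eqref{eq:lindeberg} is eventually zero.
\end{proof}

\subsection{Proof of Proposition \ref{prop:nodensity}}

\begin{proof}
Assumption~\ref{a:density} served only to show that the last two terms of \eqref{eq:relative} vanish for the interval $B$ between $\beta(\tau)$ and $\beta(u)$, for which $\pi=|x|s/(NT)$. We treat the row term. Put
\[
X_u=P(Y_{11}\le\beta(u)\mid\alpha_1)-u,\qquad D=X_u-X_\tau,\qquad r=\frac{\|D\|_2}{\sqrt N\pi}.
\]
Up to sign, $D=P(Y_{11}\in B\mid\alpha_1)-\pi$. So $\|D\|_1\le2\pi$, and the row term equals $r^2+1/N$. By \eqref{eq:s}, $\|X_\tau\|_2=O(\sqrt N\pi)$. Assumption~\ref{a:lyapunov} at the levels $u$ and $\tau$ then gives
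\[
\|D\|_3\le o(N^{1/6})\big(\|X_u\|_2+\|X_\tau\|_2\big)\le o(N^{2/3})\,\pi(1+r).
\]
The Cauchy--Schwarz inequality $\|D\|_2^4\le\|D\|_1\|D\|_3^3$ now yields $r^4\le o(1)(1+r)^3$, which forces $r\to0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:counter}}

\begin{proof}
In both examples we specify $f_Y(y\mid\alpha)$ on $(0,1/4)$ and spread the remaining mass uniformly over $(1/4,1)$. We generate $Y_{it}$ by applying the conditional quantile function given $\alpha_i$ to a uniform $\varepsilon_{it}$. Thus $p_{it}=p_{i\cdot}$ and $p_{\cdot t}=\tau$. The marginal density will equal one on $(0,1/4)$, so $\beta(u)=u$ there and $\xi=-1$. For each $\alpha$, the conditional density will be at least $1/2$ on $(0,1/4)$ and constant near zero. This verifies the domain-of-attraction condition and conditions 2.1 and 2.4(iii) of CKS, and also their condition 2.3 for each $\alpha$.

(a) Let $\alpha$ be uniform on $(-1,1)$, and let
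\[
f_Y(y\mid\alpha)=1+\tfrac12\sgn(\alpha)\one\{|\alpha|<y\}.
\]
This lies between $1/2$ and $3/2$, so $\tau/2\le p_{i\cdot}\le3\tau/2$. The density bounds, condition 2.2 of CKS, and \eqref{eq:raw} follow along every admissible sequence.

Take $T=N^2$ and $\tau=1/N$. Then $k=N^2$ and $\ell_i/N=\frac12\sgn(\alpha_i)(1-N|\alpha_i|)_+$. This variable is zero with probability $1-1/N$ and is otherwise uniform on $(-\frac12,\frac12)$. Hence $s^2\sim13N^2/12$, and
\[
E\big[e^{\iota v(L+\zeta)/N}\big]\to\exp\Big\{-\frac{v^2}2+\frac{\sin(v/2)}{v/2}-1\Big\}.
\]
The limit law is the convolution of a normal law and a compound Poisson law. It is continuous, and it is not Gaussian because the exponent is not quadratic. By Lemmas~\ref{lem:quantile} and~\ref{lem:count}, $\hat Z_{NT}$ has a non-Gaussian limit.

(b) Let $\alpha$ be uniform on $(0,1)$. For $n\ge1$, put $\tau_n=2^{-20^n}$ and $J_n=(\tau_n,\tau_n+\tau_n^{6/5})$. Let $g=\tau_n^{11/10}$ on $J_n$ and $g(y)=\sqrt y$ outside these intervals, and let
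\[
f_Y(y\mid\alpha)=\frac12+\frac{\one\{\alpha<g(y)\}}{2g(y)}.
\]
The mass on $(0,1/4)$ is at most $\frac18+\frac12+\frac12\sum_n\tau_n^{1/10}<1$, as required.

Take $\tau=\tau_n$ and $N=T=1/\tau$. Since $\sum_{j>n}\tau_j^{1/10}=O(\tau^2)$, we have
\[
p_{i\cdot}=\tau/2+(\sqrt\tau-\alpha_i)_++O(\tau^2)
\]
uniformly in $\alpha_i$. Whether centered or not, the second and third absolute moments of $p_{i\cdot}$ are asymptotic to $\tau^{3/2}/3$ and $\tau^2/4$. Hence condition 2.2 of CKS, \eqref{eq:raw}, and Assumption~\ref{a:lyapunov} all hold. As in Appendix~\ref{app:main}, $(S-k)/s\dto\mathcal N(0,1)$, a step that did not use Assumption~\ref{a:density}.

Fix $x>0$ and set $u=\tau(1+xs/k)$. By \eqref{eq:s}, $s$ is of order $N^{3/4}$. So $u-\tau$ is of order $\tau^{5/4}$, and eventually $(\tau,u]\subset J_n$. With probability at least $1-\tau^{1/10}$, no $\alpha_i$ lies below $\tau^{11/10}$. On that event, $S(u)-S$ is conditionally binomial with mean $xs/2$. Thus $S(u)=S+xs/2+o_p(s)$, and \eqref{eq:inversion} gives $P(\kappa\hat Z_{NT}\le x)\to\Phi(x/2)$, where $\Phi$ is the standard normal distribution function. The limit required by \eqref{eq:limit} is $\Phi(x)$.
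\end{proof}

\end{document}
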